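\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{maintheorem}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\G}{\mathcal G}
\newcommand{\B}{\mathcal B}
\newcommand{\W}{\mathcal W}

\title[Synchronization and chaos in delayed Kuramoto networks]{Directed cycles are the only strongly connected Kuramoto networks in which bounded phase differences force synchronization for all delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the strongly connected digraphs on which, in the Kuramoto model with pair-dependent time delays, a bounded phase diameter implies frequency synchronization for all natural frequencies and all delays. They are exactly the directed cycles. On a directed cycle, identical oscillators lock from all initial data, whatever the delays. On every other strongly connected digraph, if the natural frequencies are nonzero and the coupling per arc exceeds their spread, there is an open set of delays for which an open set of solutions keeps an arbitrarily small phase diameter and never synchronizes. On each such digraph, suitable frequencies and delays also produce positive topological entropy with arbitrarily small phase diameter. For three or more all-to-all connected oscillators, suitable delays do so for any prescribed frequencies, identical ones included, at every coupling strength above the same threshold.
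\end{abstract}

\maketitle

\section{Introduction}

Oscillators that communicate over a distance react to the past states of their neighbors. In the Kuramoto model \cite{Ku84}, such delays are known to create many coexisting locked states and to change their stability \cite{SW89,YS99}. Much less is known about whether a solution has to approach a locked state at all. In this paper we show how the answer depends on the network.

Let $\G$ be a strongly connected digraph without loops on the vertices $1,\dots,N$, with $N\ge2$. We write $\mathcal N_i$ for the set of vertices that transmit to $i$ and put $N_i=|\mathcal N_i|$. For $j\in\mathcal N_i$ we say that the arc $(i,j)$ \emph{enters} $i$ from $j$. Paths follow the direction of transmission. The model is
\begin{equation}\label{main}
\dot\theta_i(t)=\Omega_i+K\sum_{j\in\mathcal N_i}\sin\big(\theta_j(t-\tau_{ij})-\theta_i(t)\big),\qquad K:=\frac{\kappa}{N-1}>0,
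\end{equation}
with delays $\tau_{ij}>0$ and continuous initial data on $[-\tau,0]$, where $\tau:=\max\tau_{ij}$. Phases are real-valued. We put $\omega_i=\dot\theta_i$, $\one=(1,\dots,1)$, and
\[
d_\theta=\max_{i,j}|\theta_i-\theta_j|,\qquad d_\omega=\max_{i,j}|\omega_i-\omega_j|,\qquad D(\Omega)=\max_{i,j}|\Omega_i-\Omega_j|.
\]
The digraph is a \emph{directed cycle} exactly when $N_i=1$ for all $i$.

\begin{definition}
A solution achieves complete frequency synchronization if $d_\omega(t)\to0$ as $t\to\infty$. It is asymptotically phase-locked if all $\theta_i-\theta_j$ converge and all $\omega_i$ converge to a common limit.
\end{definition}

Carty, Choi, Cicolani and Pignotti \cite{CCCP}, extending \cite{CP21,DHK20}, proved complete frequency synchronization for \eqref{main} when $\kappa$ is large, $\kappa\tau$ is small, and the initial history lies in an open half circle. They first confine the phases and then deduce that the frequencies align. Outside this regime, their simulations show synchronization in an all-to-all network and irregular motion on a directed cycle, which they attribute to weak connectivity combined with large delays.

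This raises the question of which networks turn confinement of the phases into synchronization, without a restriction on the delays. For symmetric coupling without delay, the gradient structure gives this implication; see \cite{HLX13,HLZ25}. With delays we find two obstructions.

We identify solutions that differ by a constant multiple of $\one$. An \emph{invariant family} is a set of solutions defined on $\R$ that is invariant under time translations and compact for locally uniform convergence. The phase diameter is bounded on such a family. Its \emph{entropy} is the topological entropy of the translation flow.

\begin{definition}\label{def_obs}
Let $\delta>0$.
\begin{itemize}
\item[(i)] A stable $\delta$-oscillation is a solution that is periodic and orbitally asymptotically stable, both modulo $\R\one$, and satisfies $\sup d_\theta<\delta$ and $d_\omega\not\equiv0$.
\item[(ii)] A $\delta$-chaotic family is an invariant family of positive entropy in which every solution satisfies $\sup d_\theta<\delta$ and $\limsup_{t\to\infty}d_\omega>0$.
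\end{itemize}
\end{definition}

In case (i), an open set of initial data gives solutions with $d_\theta<\delta$ at all times that do not synchronize. Our results are summarized next. Theorems \ref{thm_cycle}, \ref{thm_osc} and \ref{thm_chaos} contain the full statements.

\begin{maintheorem}\label{thm_main}
Let $\G$ be strongly connected, and let $\kappa>0$ and $\delta>0$.
\begin{itemize}
\item[(i)] (directed cycle) For all natural frequencies and all delays, every solution with bounded phase diameter is asymptotically phase-locked. If $D(\Omega)=0$, every solution is asymptotically phase-locked.
\item[(ii)] (every other digraph) If all $\Omega_i$ are nonzero and $K>D(\Omega)$, a stable $\delta$-oscillation exists for a nonempty open set of delays. Moreover, a $\delta$-chaotic family exists for a nonempty open set of natural frequencies and delays.
\item[(iii)] (all-to-all connected case, $N\ge3$) For all natural frequencies with $K>D(\Omega)$, a $\delta$-chaotic family exists for a nonempty open set of delays.
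\end{itemize}
Consequently, for each fixed $\kappa>0$ the following are equivalent:
\begin{itemize}
\item[(a)] $\G$ is a directed cycle;
\item[(b)] for all natural frequencies and delays, every solution with bounded phase diameter achieves complete frequency synchronization;
\item[(c)] for every common natural frequency and all delays, every solution achieves complete frequency synchronization;
\item[(d)] for all natural frequencies and delays, every invariant family has zero entropy.
\end{itemize}
\end{maintheorem}

Thus the sparsest strongly connected network is the only one that is safe against all delays, and one additional arc destroys this property. The irregular motion seen on a cycle in \cite{CCCP} must be transient or be accompanied by unbounded phase differences. By contrast, three identical all-to-all connected oscillators can be chaotic at any coupling strength. The delays can even be of order $1/\kappa$ (Corollary \ref{cor_small}).

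The negative results concern specially chosen open sets of delays, which may be small, and we do not show that the chaotic families are attractors. For identical oscillators we obtain chaos under the graph condition \eqref{three} below. Whether this condition can be removed is left open.

Part (i) rests on a Lyapunov functional. For identical oscillators without delay, the result and the potential part of the functional are due to Delabays, Jacquod and D\"orfler \cite[Theorem 3.1]{DJD19}. The memory term that we add is of the Krasovskii type used in passivity-based synchronization \cite{CS06}.

For (ii) and (iii), we tune a few arcs to the extrema of the sine, where their linear effect vanishes. The remaining arcs hold the phases together, and the tuned arcs drive a slow quadratic delay equation. We use the familiar fact that short delays act as phase lags while long ones survive as delays \cite{Iz98}. Chaos in the slow equation comes from a triple zero eigenvalue and the theorem of Ib\'a\~nez and Rodr\'iguez \cite{IR05}. This route was used for diffusively coupled ordinary differential equations in \cite{DIR07,NPQT23}. For Kuramoto networks with unequal phase lags and at least four oscillators, chaos was found numerically in \cite{BPM18}.

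Section \ref{sec_cycle} treats directed cycles. Section \ref{sec_red} derives the slow equation and transfers its dynamics to the network. Sections \ref{sec_osc} and \ref{sec_chaos} construct the stable oscillations and the chaotic families.

\section{Asymptotic synchronization: directed cycle case}\label{sec_cycle}

Indices in this section are taken modulo $N$. We allow general coupling functions and $N=1$ in the first lemma, since that case is needed in Section \ref{sec_red}.

\begin{lemma}\label{lem_lyap}
Let $N\ge1$, $f_i\in C^1(\R)$ and $\tau_i\ge0$. Suppose that for $t>0$
\[
\dot\theta_i=f_i(\varphi_i),\qquad \varphi_i(t):=\theta_{i+1}(t-\tau_i)-\theta_i(t).
\]
Then, for $t>\max\tau_i$, the functional
\[
V(t):=\sum_i\left(\int_0^{\varphi_i(t)}f_i(y)\,dy+\frac12\int_{t-\tau_i}^t\omega_{i+1}(s)^2\,ds\right)
\quad\text{satisfies}\quad \dot V=-\frac12\sum_i\dot\varphi_i^2 .
\]
If $V$ is bounded below and $f_i(\varphi_i)$, $f_i'(\varphi_i)$ are bounded, then $\dot\varphi_i$, $\dot\omega_i$ and $d_\omega$ tend to zero.
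\end{lemma}

\begin{proof}
Put $\tilde\omega_{i+1}(t)=\omega_{i+1}(t-\tau_i)$, so that $\dot\varphi_i=\tilde\omega_{i+1}-\omega_i$. Since $\sum\omega_{i+1}^2=\sum\omega_i^2$,
\[
\dot V=\sum_i\Big(\omega_i(\tilde\omega_{i+1}-\omega_i)+\tfrac12\omega_{i+1}^2-\tfrac12\tilde\omega_{i+1}^2\Big)=-\frac12\sum_i(\tilde\omega_{i+1}-\omega_i)^2 .
\]
Under the additional assumptions, $\omega_i$, $\dot\varphi_i$ and $\dot\omega_i=f_i'(\varphi_i)\dot\varphi_i$ are bounded for large $t$. Hence $\dot\varphi_i$ is Lipschitz and square integrable on a half-line, and it tends to zero. It follows that $\dot\omega_i\to0$, and therefore $\omega_{i+1}-\omega_i=\dot\varphi_i+\int_{t-\tau_i}^t\dot\omega_{i+1}\to0$.
\end{proof}

\begin{theorem}\label{thm_cycle}
Let $\G$ be a directed cycle, with arbitrary natural frequencies, coupling strength and delays. For a solution of \eqref{main}, the following are equivalent: {\rm(1)} $d_\theta$ is bounded; {\rm(2)} $d_\omega\to0$; {\rm(3)} the solution is asymptotically phase-locked. If $D(\Omega)=0$, they hold for every solution.
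\end{theorem}

\begin{proof}
We number the vertices so that $\mathcal N_i=\{i+1\}$ and use Lemma \ref{lem_lyap} with $f_i(y)=\Omega_i+K\sin y$. Put $T=\sum\tau_i>0$ and note that
\begin{equation}\label{sumphi}
\sum_i\varphi_i(t)=-\sum_i\int_{t-\tau_i}^t\omega_{i+1}(s)\,ds,\qquad t\ge\tau.
\end{equation}
Clearly (3) implies (1) and (2).

\medskip\noindent{\bf Step I: (1) implies (3).} The functional $V$ is bounded, so $d_\omega\to0$ and $\dot\omega_i\to0$. By \eqref{sumphi}, every limit point $(w,\varphi^\infty)$ of $(\omega_1,\varphi)$ satisfies
\begin{equation}\label{locked}
\sin\varphi^\infty_i=\nu_i:=\frac{w-\Omega_i}{K},\qquad \prod_i e^{\ii\varphi^\infty_i}=e^{-\ii wT}.
\end{equation}
Thus $w$ is a zero of
\[
Z(w):=\prod_{\varsigma\in\{\pm1\}^N}\Big(e^{-\ii wT}-\prod_i\big(\varsigma_i\sqrt{1-\nu_i^2}+\ii\nu_i\big)\Big).
\]
This expression is even in each square root. It is therefore a monic polynomial in $e^{-\ii wT}$ whose coefficients are polynomials in $w$. In particular, $Z$ is entire, and $|Z(\ii y)|\to\infty$ as $y\to+\infty$. Since $|w-\Omega_1|\le K$, the system \eqref{locked} has finitely many solutions with $\varphi^\infty$ taken modulo $2\pi$. The limit set is connected, so it is a single point. This proves (3). It also shows that the limits $\varphi_i^\infty+w\tau_i$ of $\theta_{i+1}-\theta_i$ belong, modulo $2\pi$, to a finite set independent of the solution.

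\medskip\noindent{\bf Step II: (2) implies (1).} Every sequence of translates $\theta(t_n+\cdot)$ with $t_n\to\infty$ has a subsequence converging locally uniformly modulo $2\pi$. By (2), the limit is a solution with constant phase differences. By Step I, these constants lie in a fixed finite set modulo $2\pi$. Hence each $\theta_{i+1}-\theta_i$ has a finite connected limit set on the circle. It converges on the circle and, being continuous, also in $\R$.

\medskip\noindent{\bf Step III: identical oscillators.} If $\Omega_i=\Omega_1$ for all $i$, then $V\ge\Omega_1\sum\varphi_i$, which is bounded by \eqref{sumphi}. Lemma \ref{lem_lyap} gives (2).
\end{proof}

\begin{remark}
For distinct frequencies, strong coupling does not exclude unbounded phase differences. Take $N=2$, $\Omega=(-1,1)$ and $\tau_{12}=\tau_{21}=\pi/2$. For every $K$, a solution is
\[
\theta_1(t)=-t-\tfrac K2\cos2t,\qquad \theta_2(t)=t+\tfrac\pi2+\tfrac K2\cos2t .
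\]
\end{remark}

\section{Reduction to a quadratic delay system}\label{sec_red}

From now on $\G$ is not a directed cycle, so $N\ge3$.

\subsection{Choice of the parameters}
Suppose that $\bar\omega\ne0$ and angles $\alpha_{ij}\in[-\pi/2,\pi/2]$ satisfy
\begin{equation}\label{balance}
\Omega_i+K\sum_{j\in\mathcal N_i}\sin\alpha_{ij}=\bar\omega,\qquad i=1,\dots,N.
\end{equation}
An arc is called \emph{critical} if $|\alpha_{ij}|=\pi/2$, and \emph{regular} otherwise. We put
\[
a_{ij}=K\cos\alpha_{ij}\ge0,\qquad q_{ij}=-\tfrac K2\sin\alpha_{ij},
\]
with both equal to zero if $j\notin\mathcal N_i$, and we fix $r_{ij}>0$ with $\bar\omega r_{ij}\equiv-\alpha_{ij}\pmod{2\pi}$.

Next we choose $\mu\in\R^N$, integers $t_{ij}\in\{0,1,2,3\}$ and real numbers $b_{ij}$. We require that $t_{ij}=b_{ij}=0$ on regular arcs and that at most three of the $t_{ij}$ are nonzero. Let $\e\to0$ along the sequence $|\bar\omega|/(2\pi n)$, $n\in\mathbb N$. We denote by $\mathcal U_\e$ the open set of frequencies $\tilde\Omega_i$ and delays $\tau_{ij}$ with
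\begin{equation}\label{box}
|\tilde\Omega_i-\Omega_i-\e^2\mu_i|<\e^3,\qquad \Big|\tau_{ij}-r_{ij}-\frac{t_{ij}}\e+\frac{\e b_{ij}}{\bar\omega}\Big|<\e^3 .
\end{equation}
These delays are positive for small $\e$. If $\mu=0$, the choice $\tilde\Omega=\Omega$ is allowed. All estimates below are uniform over $\mathcal U_\e$.

Consider \eqref{main} with parameters in $\mathcal U_\e$, and substitute
\begin{equation}\label{scaling}
\theta_i(t)=\bar\omega t+\e x_i(s),\qquad s=\e t .
\end{equation}
Since $-\bar\omega\tau_{ij}\equiv\alpha_{ij}+\e b_{ij}+O(\e^3)$ modulo $2\pi$, and $a_{ij}b_{ij}=0$, Taylor's formula and \eqref{balance} give
\begin{equation}\label{fast}
x_i'=\frac1\e\sum_ja_{ij}y_{ij}+\mu_i^\e+\sum_{j\in\mathcal N_i}g^\e_{ij}(y_{ij}),\qquad y_{ij}(s):=x_j(s-\e\tau_{ij})-x_i(s).
\end{equation}
Here $\mu^\e\to\mu$, $\e\tau_{ij}\to t_{ij}$, and $g_{ij}^\e(y)\to q_{ij}(y+b_{ij})^2$ locally uniformly with all derivatives.

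\subsection{The limit system}
A \emph{closed class} is a strongly connected component of the digraph of regular arcs that no regular arc enters from outside. It may be a single vertex. Let $m$ be the number of closed classes, and put
\[
\Delta(\lambda):=\lambda I+\operatorname{diag}\Big(\sum_ja_{ij}\Big)-\big(a_{ij}e^{-\lambda r_{ij}}\big),\qquad \W:=\ker\Delta(0).
\]

\begin{lemma}\label{lem_lin}
A vector of $\W$ is constant on each closed class, and these $m$ constants are coordinates on $\W$. The function $\Delta(\lambda)^{-1}$ has a simple pole at $0$. Its residue $\Pi$ takes values in $\W$, and on a closed class $\mathcal C$
\begin{equation}\label{Pi}
(\Pi f)|_{\mathcal C}=\sum_{i\in\mathcal C}p_if_i,\qquad p_i>0,
\end{equation}
with $p_i=1$ if $\mathcal C=\{i\}$. Moreover, the fundamental matrix $X$ of $\dot z_i=\sum_ja_{ij}(z_j(t-\tau_{ij})-z_i(t))$ satisfies
\begin{equation}\label{decay}
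|X(t)-\Pi_\e|+|\dot X(t)|\le Ce^{-\gamma t}\quad\text{for a.e. }t>0,
\end{equation}
where $\Pi_\e\to\Pi$ and $C,\gamma>0$ do not depend on small $\e$.
\end{lemma}

\begin{proof}
The matrix $\Delta$ is block triangular, with one block $\Delta_{\mathcal C}$ for each closed class and one for the remaining vertices. The last block is invertible at $0$ by the maximum principle, because each of its vertices is reached from a closed class along regular arcs. By the Perron--Frobenius theorem, $\Delta_{\mathcal C}(0)$ has kernel $\R\one$ and a positive left null vector $p$. We normalize it by
\[
p^\top\Delta'_{\mathcal C}(0)\one=\sum_{i\in\mathcal C}p_i\Big(1+\sum_ja_{ij}r_{ij}\Big)=1 .
\]
Then $\det\Delta_{\mathcal C}$ has a simple zero at $0$, and $\Delta_{\mathcal C}^{-1}$ has residue $\one p^\top$. Thus $\det\Delta$ vanishes to order $m=\dim\W$, and the pole of $\Delta^{-1}$ is simple. This gives $\Delta(0)\Pi=0$ and \eqref{Pi}.

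For $\operatorname{Re}\lambda\ge0$, $\lambda\ne0$, the matrix $\Delta(\lambda)$ is strictly diagonally dominant. Hence, for some $\gamma\in(0,1)$, the origin is the only zero of $\det\Delta$ in $\operatorname{Re}\lambda\ge-\gamma$. Now replace $r_{ij}$ by $\tau_{ij}=r_{ij}+O(\e^3)$ on the regular arcs. The zero at the origin still has order $m$, so by Rouch\'e's theorem it is still the only one in this half-plane. Let $\Pi_\e$ be the new residue. On $\operatorname{Re}\lambda=-\gamma$, the Laplace transform of $X$ equals $(\lambda+1)^{-1}I+O((1+|\lambda|)^{-2})$. Moving the inversion contour to this line gives the bound for $X-\Pi_\e$. The bound for $\dot X$ follows from the equation and $\Delta(0)\Pi_\e=0$.
\end{proof}

We write $x_s=x(s+\cdot)|_{[-4,0]}$. The \emph{reduced system} is
\begin{equation}\label{red}
x'(s)=\Pi G(x_s),\quad x(s)\in\W,\qquad G_i(x_s):=\mu_i+\sum_jq_{ij}\big(x_j(s-t_{ij})-x_i(s)+b_{ij}\big)^2 .
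\end{equation}
We compare \eqref{fast} and \eqref{red} in the Banach space $\B:=C^1([-4,0];\R^N)/\R\one$, using representatives with $\psi_1(0)=0$ for initial data. For $\psi\in\B$, the \emph{limit solution} equals $\psi$ on $[-4,0]$ and satisfies
\begin{equation}\label{limit}
x(s)=\Pi\Delta'(0)\psi(0)+\Pi\int_0^sG(x_u)\,du,\qquad s>0 .
\end{equation}
It may jump at $s=0$. Since $\Pi\Delta'(0)$ is the identity on $\W$, it is the usual solution of \eqref{red} when $\psi$ takes values in $\W$. We put $\Phi(s,\psi)=x_s$, and define $\Phi^\e$ in the same way from the solution $x^\e$ of \eqref{fast}. By the usual smoothing property of delay equations, both maps are $C^1$ with values in $\B$ for $s\ge15$.

\begin{lemma}\label{lem_conv}
Let $S>15$, and let $\mathcal O\subset\B$ be a bounded open set whose limit solutions exist and are uniformly bounded on $[0,S]$. Then $\Phi^\e\to\Phi$, together with the first derivatives, uniformly on $[15,S]\times\mathcal O$.
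\end{lemma}

\begin{proof}
{\bf Step I: linear estimates.} Consider \eqref{fast} with its last two terms replaced by a given function $f$. With $X(t)=0$ for $t<0$, the solution with history $\psi$ is
\[
z(s)=z^h(s)+\int_0^sX\Big(\frac{s-u}\e\Big)f(u)\,du,
\]
where
\[
z^h(s)=X\Big(\frac s\e\Big)\psi(0)+\sum_{i,j}a_{ij}\int_0^{\tau_{ij}}X\Big(\frac s\e-u\Big)e_i\,\psi_j\big(\e(u-\tau_{ij})\big)\,du .
\]
From \eqref{decay} and $\Delta'(0)=I+(a_{ij}r_{ij})$ we obtain
\begin{gather}
|z^h(s)-\Pi\Delta'(0)\psi(0)|\le\big(Ce^{-\gamma s/\e}+o(1)\big)\|\psi\|_{C^1},\qquad \int_0^S|X(u/\e)-\Pi|\,du=o(1),\label{lin1}\\
\sup_{[1,S]}|z'|\le C\Big(\|\psi\|_\infty+\sup_{[0,S]}|f|\Big).\label{lin2}
\end{gather}

\medskip\noindent{\bf Step II: uniform convergence.} The limit solutions have uniformly bounded variation on $[-4,S]$. Therefore
\[
\int_0^S|x_j(u-\e\tau_{ij})-x_j(u-t_{ij})|\,du=o(1).
\]
Subtract \eqref{limit} from the integral formula for $x^\e$. As long as $|x^\e|\le M$, \eqref{lin1} gives
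\[
|x^\e(s)-x(s)|\le Ce^{-\gamma s/\e}+o(1)+C_M\int_0^s|x^\e-x|\,du ,
\]
where $C$ does not depend on $M$. By Gr\"onwall's lemma, $|x^\e(s)-x(s)|\le Ce^{-\gamma s/\e}+o(1)$. If $M$ is fixed large enough, the bound $|x^\e|\le M$ thus holds on all of $[0,S]$ for small $\e$.

Let $v^\e$ and $v$ solve the two variational equations with the same history, of $C^1$ norm at most one. Their coefficients are bounded, and by the preceding estimate they converge in $L^1(0,S)$. The function $v$ again has uniformly bounded variation. The same argument gives $|v^\e(s)-v(s)|\le Ce^{-\gamma s/\e}+o(1)$, uniformly in the history.

\medskip\noindent{\bf Step III: derivatives.} Apply \eqref{lin2} to $x^\e$ with starting time $0$. Then differentiate \eqref{fast} and apply it to $(x^\e)'$ with starting time $5$ and to $(x^\e)''$ with starting time $10$. At each stage the history and the forcing are bounded by the previous stages. Hence $x^\e$ is bounded in $C^3[11,S]$. Likewise $v^\e$ is bounded in $C^2[11,S]$. By interpolation, $x^\e\to x$ in $C^2[11,S]$ and $v^\e\to v$ in $C^1[11,S]$, uniformly. This is the assertion.
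\end{proof}

\subsection{Transfer of the dynamics}
A \emph{return set} of \eqref{red} consists of a compact subset $\Lambda$ of a closed affine hyperplane $\Sigma\subset\B$ and a continuous function $T:\Lambda\to(15,\infty)$. We require that $P(\psi):=\Phi(T(\psi),\psi)$ is a homeomorphism of $\Lambda$, and that the orbits cross $\Sigma$ transversally at $\Lambda$. By the implicit function theorem, $T$ and $P$ extend to $C^1$ maps near $\Lambda$ in $\Sigma$. We consider two types:
\begin{itemize}
\item[(P)] $\Lambda$ is a point, at which $DP$ has spectral radius less than one.
\item[(H)] $P|_\Lambda$ is conjugate to the full shift on two symbols, and along its orbits $(\psi_n)$ the operators
\[
\mathcal L:(v_n)_{n\in\mathbb Z}\mapsto\big(v_{n+1}-DP(\psi_n)v_n\big)_{n\in\mathbb Z}
\]
on bounded sequences have uniformly bounded inverses.
\end{itemize}

\begin{lemma}\label{lem_transfer}
Let $\delta>0$. If \eqref{red} has a return set of type {\rm(P)}, then \eqref{main} has a stable $\delta$-oscillation for all small $\e$ and all parameters in $\mathcal U_\e$. If it has one of type {\rm(H)}, the same holds with a $\delta$-chaotic family.
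\end{lemma}

\begin{proof}
{\bf Step I: persistence.} Fix $S>\max T+1$. By Lemma \ref{lem_conv} and transversality, \eqref{fast} has return times $T^\e$ and return maps $P^\e$ that converge to $T$ and $P$ in $C^1$ on a fixed neighborhood of $\Lambda$.

In case (P), $P^\e$ has an exponentially attracting fixed point tending to $\Lambda$. This gives a solution that is periodic and orbitally asymptotically stable in $\B$. By continuous dependence and smoothing, it is also stable under perturbations of the initial data that are small in the uniform norm. Let $\mathcal K_\e$ be the family of its translates.

In case (H), let $(\psi_n)$ be an orbit in $\Lambda$. The sequence $(\psi_n+v_n)$ is an orbit of $P^\e$ exactly when
\[
(\mathcal Lv)_n=P^\e(\psi_n+v_n)-P(\psi_n)-DP(\psi_n)v_n .
\]
The right-hand side is $o(1)$ at $v=0$. Its Lipschitz constant on a fixed small closed ball is small, uniformly over the orbits. Hence there is exactly one solution in that ball, and its norm is $o(1)$. Each resulting orbit of $P^\e$ defines a solution of \eqref{fast} on $\R$. Let $\mathcal K_\e$ consist of all translates of these solutions.

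In both cases the segments $x_s$ of solutions in $\mathcal K_\e$ are uniformly bounded modulo $\R\one$. Thus $d_\theta=O(\e)$ by \eqref{scaling}. As in Step III of Lemma \ref{lem_conv}, the first three derivatives of these solutions are bounded on $\R$, uniformly in $\e$. In case (H), a limit of shadowing orbits is again a shadowing orbit, so $\mathcal K_\e$ is compact by the Arzel\`a--Ascoli theorem.

\medskip\noindent{\bf Step II: entropy in case (H).} Take two of the constructed solutions, both starting on $\Sigma$, and suppose that their segments are $\rho$-close in $\B$ on $[0,nS]$. If $\rho$ is small, their first $n$ crossing times differ by at most $C\rho$, with $C$ independent of $n$. Indeed, if this holds at one crossing, the next crossing times differ by $O(\rho)$ because $T^\e$ is Lipschitz. Transversality and the $\rho$-closeness of the solutions then restore the bound $C\rho$. The crossing points are therefore $O(\rho)$-close. The two subsets of $\Lambda$ defined by the zeroth symbol have positive distance, so for a fixed small $\rho$ the first $n$ symbols agree. Hence $\mathcal K_\e$ contains $2^n$ solutions that are $\rho$-separated within time $nS$, and its entropy is positive.

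\medskip\noindent{\bf Step III: no solution in $\mathcal K_\e$ synchronizes.} Suppose the contrary along a sequence $\e\to0$. Taking a limit of translates, we find a solution in $\mathcal K_\e$ with $d_\omega\equiv0$, that is,
\[
x_i^\e(s)=z^\e(s)+k_i^\e,\qquad k_1^\e=0 .
\]
We translate it so that it starts at a point of its $P^\e$-orbit. Along a subsequence, it converges in $C^2_{\rm loc}$ to a solution $x_i=z+k_i$ of \eqref{red} through a point of $\Lambda$.

At most three $t_{ij}$ are nonzero, so some vertex $i$ is entered by at most one arc with $t_{ij}\ne0$. Consider the $i$-th equation in \eqref{fast}. On regular arcs,
\[
\e^{-1}\big(z^\e(s-\e\tau_{ij})-z^\e(s)\big)\to-r_{ij}z'(s).
\]
The terms $g_{ij}^\e(y_{ij})$ with $t_{ij}=0$ tend to constants. The constant $\e^{-1}\sum_ja_{ij}(k_j^\e-k_i^\e)$ converges because every other term does. We obtain
\[
\Big(1+\sum_ja_{ij}r_{ij}\Big)z'(s)=C_0+q\big(z(s-t_0)-z(s)+b\big)^2
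\]
for some constants $C_0,q,b$ and $t_0\ge0$. This is a cycle with one oscillator, and $z'$ is bounded. Lemma \ref{lem_lyap} gives $z''\to0$. Thus the compact invariant set formed by the orbits through $\Lambda$ contains a solution $\nu s\one+k$, which is stationary in $\B$. This is impossible, since each of these orbits crosses $\Sigma$ transversally.
\end{proof}

\subsection{Center manifolds}
In our applications $b$, $\mu$ and a number $\nu$ depend smoothly on a parameter $c$. After subtracting $\nu s\one$, the system \eqref{red} takes the form
\begin{equation}\label{zc}
z'(s)=f_c(z_s),\qquad z\in\R^m,\qquad f_c(0)=0,\qquad f_c(\psi+h\one)=f_c(\psi)\quad(h\in\R).
\end{equation}
Let $\Delta_c(\lambda)$ be its characteristic matrix at $0$, and let $F_c=\det\Delta_c$. To remove the symmetry, put $z=u+\one\int^su_1$. This gives the retarded equation
\begin{equation}\label{ueq}
u'(s)=f_c\Big(u_s+\one\int_s^{s+\cdot}u_1\Big)-u_1(s)\one .
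\end{equation}
Its characteristic matrix is $\Delta_c(\lambda)(I+\lambda^{-1}\one e_1^\top)$, with determinant $(\lambda+1)F_c(\lambda)/\lambda$. The linear map taking a history $u$ to $z$ modulo $\R\one$ is onto. Its kernel is spanned by the stable eigenfunction $e^{-s}\one$. We may therefore apply the center manifold and Hopf theorems \cite[Chapters IX and X]{DGVW95} to \eqref{ueq} and carry the results over to \eqref{zc} modulo $\R\one$.

\begin{lemma}\label{lem_cm}
Suppose that $F_{c_*}$ has no zero with positive real part. Suppose that, for parameters arbitrarily close to $c_*$ and in arbitrarily small neighborhoods of $0$, the flow on the center manifold has a hyperbolic attracting periodic orbit. Then \eqref{red} has a return set of type {\rm(P)} for some $c$. If instead it has a hyperbolic periodic orbit with a transversal homoclinic orbit, there is a return set of type {\rm(H)}.
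\end{lemma}

\begin{proof}
The center manifold is locally its own image under the smoothing solution map. It thus defines a $C^1$ submanifold $\mathcal M$ of $\B$, depending continuously on $c$. Choose $\Sigma$ transversal to the periodic orbit. In the first case, let $\Lambda$ be a point of intersection and let $T>15$ be a multiple of the period. In the second case, the Smale--Birkhoff theorem gives a hyperbolic set $\Lambda\subset\Sigma\cap\mathcal M$ on which a return map with $T>15$ is conjugate to the full shift on two symbols.

The tangent spaces of $\Sigma\cap\mathcal M$ form a continuous invariant bundle over $\Lambda$. On it, $DP$ is contracting in the first case and hyperbolic in the second. On the quotient by this bundle, $DP$ coincides with the map induced by $D_\psi\Phi(T(\psi),\psi)$ between the spaces $\B/T_\psi\mathcal M$.

At the equilibrium, for $c=c_*$, every variation takes values in $\W$ for $s>0$ and then approaches the center subspace exponentially. Hence the induced map for some fixed large time has norm less than $1/2$. By continuity this remains true at nearby points of $\mathcal M$ and for nearby $c$. The quotient cocycle over $\Lambda$ therefore decays exponentially. This proves (P) in the first case. In the second, $\mathcal L$ is block triangular and both diagonal blocks have uniformly bounded inverses, which proves (H).
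\end{proof}

\begin{remark}\label{rem_scalar}
Suppose that there is one closed class, that all critical arcs enter it, and that they have distinct values $t_{ij}=k\in\{1,2,3\}$. Take $\mu=0$. Then $\W=\R\one$, regular arcs do not contribute to $G$, and \eqref{red} with $x=\bar x\one$ reads
\[
\bar x'(s)=\sum_k\sigma_k\big(\bar x(s-k)-\bar x(s)+b_k\big)^2,\qquad \sigma_k:=p_iq_{ij}\ne0 .
\]
The numbers $p_iq_{ij}$ do not depend on the choice of $t$ and $b$. For any real numbers $c_k$, put $\nu=\sum c_k^2/(4\sigma_k)$ and $b_k=\nu k+c_k/(2\sigma_k)$. Then $z=\bar x-\nu s$ satisfies
\begin{equation}\label{scalar}
z'=\sum_k\big(c_ky_k+\sigma_ky_k^2\big),\qquad y_k(s):=z(s-k)-z(s).
\end{equation}
Thus the linear coefficients can be prescribed freely through the delays alone.
\end{remark}

\section{Failure of synchronization: stable oscillations}\label{sec_osc}

\begin{lemma}\label{lem_hopf}
Let $\sigma\ne0$. The equation
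\begin{equation}\label{hopf}
z'=c\,(y_1-y_3)+\sigma(y_1^2-y_3^2),
\end{equation}
taken modulo constants, has a nondegenerate supercritical Hopf bifurcation at $c_*=-\pi/4$. Apart from the Hopf pair, all its eigenvalues at $c_*$ have negative real part.
\end{lemma}

\begin{proof}
We have $F_c(\lambda)=\lambda-c(e^{-\lambda}-e^{-3\lambda})$. For $c\le0$, the function $F_c/\lambda$ equals $1-2c>0$ at the origin, and its zeros in the closed right half-plane satisfy $|\lambda|\le2|c|$. It has no zeros when $c=0$. An imaginary zero $\ii\xi\ne0$ satisfies $\xi=2ce^{-2\ii\xi}\sin\xi$. This forces $\cos\xi=0$ and $|\xi|=2|c|$. Hence no zero reaches the imaginary axis for $c_*<c\le0$. At $c_*$, the only zeros in the closed right half-plane are $\pm\ii\pi/2$, and
\[
\partial_\lambda F_{c_*}(\ii\pi/2)=1+\pi\ii,\qquad \partial_cF_c(\ii\pi/2)=2\ii .
\]

Rescaling $z$, we may assume $\sigma=1/2$. Then $z'=cY+YE$, where $Y=y_1-y_3$ and $E=(y_1+y_3)/2$. To compute the cubic normal form, insert
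\[
z=\big(Ae^{\ii\pi s/2}+Be^{\ii\pi s}+\text{c.c.}\big)+\nu_0s,\qquad B,\nu_0=O(|A|^2).
\]
The first harmonics of $Y$ and $E$ are $-2\ii A$ and $-A$. Their second harmonics are $0$ and $-2B$. At second order,
\[
(1-2c_*)\nu_0=2\operatorname{Re}\big(2\ii|A|^2\big)=0,\qquad \ii\pi B=2\ii A^2 .
\]
The resonant cubic term of $YE$ is therefore $(2\ii\bar A)(-2B)=-8\ii|A|^2A/\pi$. Up to higher order terms, the normal form is
\[
A'=\frac{-2\ii}{1+\pi\ii}\Big(c-c_*+\frac4\pi|A|^2\Big)A .
\]
The prefactor has real part $-2\pi/(1+\pi^2)<0$. Thus the crossing is transversal and the first Lyapunov coefficient is negative.
\end{proof}

\begin{theorem}\label{thm_osc}
Let $\G$ be strongly connected, $K>D(\Omega)$ and $\delta>0$. Suppose that some vertex $v$ satisfies either $N_v\ge3$, or $N_v=2$ and $\Omega_v\ne0$. Then there are delays for which \eqref{main} has a stable $\delta$-oscillation. This remains true for all nearby natural frequencies and delays.
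\end{theorem}

\begin{proof}
If $N_v=2$, take $\bar\omega=\Omega_v$. Otherwise take $\bar\omega\ne0$ close to $\Omega_v$. In both cases $|\bar\omega-\Omega_i|<K$ for all $i$. Choose two arcs entering $v$, and give them the data $(\alpha,t)=(-\pi/2,1)$ and $(\pi/2,3)$. Their sines cancel, so \eqref{balance} can be solved with all other arcs regular.

A shortest path from $v$ to another vertex does not enter $v$, so it consists of regular arcs. Hence every closed class contains $v$, and there is only one. Remark \ref{rem_scalar} applies with $\sigma_1=-\sigma_3=p_vK/2$. The choice $c_1=-c_3=c$ gives \eqref{hopf}. By Lemmas \ref{lem_hopf} and \ref{lem_cm}, the reduced system has a return set of type (P). Lemma \ref{lem_transfer} completes the proof, since $\mathcal U_\e$ is open and $\mu=0$.
\end{proof}

\section{Failure of synchronization: chaos}\label{sec_chaos}

We use the following known fact.

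\begin{lemma}[Ib\'a\~nez--Rodr\'iguez, Shilnikov]\label{lem_ode}
There are real numbers $\hat\eta_0,\hat\eta_1,\hat\eta_2$ such that
\begin{equation}\label{jerk}
U'''+\hat\eta_2U''+\hat\eta_1U'+\hat\eta_0U=U^2
\end{equation}
has a hyperbolic periodic orbit with a transversal homoclinic orbit.
\end{lemma}

Indeed, by \cite{IR05}, every generic unfolding of the nilpotent singularity of codimension three in $\R^3$ contains a homoclinic orbit to a saddle-focus satisfying Shilnikov's condition. This means that the real eigenvalue is larger in modulus than the real part of the complex pair. The result applies in particular to the family $U'''=\lambda_0+\lambda_1U'+\lambda_2U''+U^2$, which takes the form \eqref{jerk} when the equilibrium is moved to the origin. An independent, computer-assisted proof of such a homoclinic orbit, with $\lambda_2=0$, is given in \cite{Wi06}. By Shilnikov's theorem \cite{Sh65,HS10}, the flow has suspended hyperbolic horseshoes.

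We shall find \eqref{jerk} inside two reduced systems. The first is \eqref{scalar} with three terms. The second is
\begin{equation}\label{pair}
z_1'=c_1y+c_2\zeta+q(y^2+n_1\zeta^2),\qquad z_2'=-c_3\zeta-qn_2\zeta^2,
\end{equation}
where $y(s)=z_1(s-1)-z_1(s)$, $\zeta=z_2-z_1$, and $q,n_1,n_2>0$. Their characteristic functions are, respectively,
\[
F_c=\lambda+\sum_{k=1}^3c_k(1-e^{-k\lambda}),\qquad
F_c=\lambda^2+(c_1+c_2+c_3)\lambda+c_1c_3(1-e^{-\lambda})-c_1\lambda e^{-\lambda}.
\]
We take $c_*=(-3,\frac32,-\frac13)$ for \eqref{scalar} and $c_*=(2,-9,3)$ for \eqref{pair}. The next lemma is an instance of the phenomenon called multiplicity-induced dominancy \cite{MBN21}. We verify it directly.

\begin{lemma}\label{lem_spec}
In both cases $F_{c_*}$ has a zero of order four at the origin, and all its other zeros have negative real part. Let $\lambda^3+\eta_2\lambda^2+\eta_1\lambda+\eta_0$ be the polynomial whose roots are the three small zeros of $F_c/\lambda$. Then $c\mapsto\eta$ is a local diffeomorphism at $c_*$.
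\end{lemma}

\begin{proof}
Write $F=F_{c_*}$. Expanding, we find $F=\lambda^4/4+O(\lambda^5)$ in the first case and $F=\lambda^4/12+O(\lambda^5)$ in the second. At infinity in the right half-plane, $F/\lambda^4\sim\lambda^{-d}$ with $d=3$ and $d=2$, respectively. By the argument principle, it suffices to show that $F(\ii\xi)\ne0$ for $\xi>0$, and that its argument changes by $-d\pi/2$ on $(0,\infty)$.

In the first case,
\[
\operatorname{Re}F(\ii\xi)=\tfrac13(1-\cos\xi)^2(4\cos\xi-1).
\]
The imaginary part equals $\xi$ when $\cos\xi=1$, and $\xi-2\sin\xi$ when $\cos\xi=1/4$. At the first positive zero $\xi_1=\arccos(1/4)$ of the real part, it is $\xi_1-\sqrt{15}/2<0$. At all later zeros $\xi>\pi$, and it is positive. So the curve $F(\ii\xi)$ avoids the origin. It leaves the right half-plane through the negative imaginary half-axis, never meets that half-axis again, and is asymptotic to $\ii\xi$. Its argument changes by $-3\pi/2$.

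In the second case, $F=R(\lambda)-(2\lambda+6)e^{-\lambda}$ with $R=\lambda^2-4\lambda+6$, and
\[
|R(\ii\xi)|^2-|2\ii\xi+6|^2=\xi^4 .
\]
Hence $F/R$ has positive real part at $\ii\xi$ for $\xi>0$. Its argument tends to zero at both ends. The argument of $R(\ii\xi)=6-\xi^2-4\ii\xi$ changes by $-\pi$, as required.

Finally, by the Weierstrass preparation theorem, a variation of $c$ in the kernel of $D\eta(c_*)$ gives a variation of $F_c$ of order $O(\lambda^4)$. In the first case, the cubic Taylor polynomials of $1-e^{-k\lambda}$, $k=1,2,3$, are linearly independent, so the variation of $c$ vanishes. In the second case, the same independence holds for $\lambda$, $1-e^{-\lambda}$ and $\lambda e^{-\lambda}$. Their coefficients $(c_1+c_2+c_3,\,c_1c_3,\,-c_1)$ are local coordinates because $c_1\ne0$, and the conclusion is the same.
\end{proof}

\begin{lemma}\label{lem_triple}
Consider \eqref{pair}, or \eqref{scalar} with three terms and $\sigma_1+4\sigma_2+9\sigma_3\ne0$. For parameters arbitrarily close to $c_*$, and in arbitrarily small neighborhoods of $0$, the flow on the center manifold has a hyperbolic periodic orbit with a transversal homoclinic orbit.
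\end{lemma}

\begin{proof}
{\bf Step I: the linear part.} By Lemma \ref{lem_spec}, the center manifold of \eqref{ueq} is three-dimensional. The eigenvalue zero has geometric multiplicity one. This is automatic for a scalar equation. For \eqref{pair} it holds because the second column of the characteristic matrix at $0$ is $(-c_2,c_3)^\top\ne0$.

A linear change of coordinates depending smoothly on $c$ therefore brings the linear part into companion form. Using $\eta$ as the parameter, we obtain a $C^3$ family
\begin{equation}\label{cm}
v'=\big(v_2,\ v_3,\ -\eta_0v_1-\eta_1v_2-\eta_2v_3\big)+Q(v)+O\big(|\eta||v|^2+|v|^3\big),
\end{equation}
where $Q$ is quadratic. Let $\beta$ be the coefficient of $v_1^2$ in $Q_3$.

\medskip\noindent{\bf Step II: $\beta\ne0$.} Suppose that $\beta=0$, and take $\eta=0$ and $v_1=\rho$. The first two components of \eqref{cm} vanish for suitable $v_2,v_3=O(\rho^2)$, and the third is then $O(\rho^3)$. On bounded time intervals, the corresponding solution of \eqref{ueq} has derivative $O(\rho^3)$. Thus some constant function $u$, of size comparable to $|\rho|$, solves \eqref{ueq} with an error $O(\rho^3)$.

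For \eqref{scalar}, a constant $u$ corresponds to $z=us$, and the error is $-(\sigma_1+4\sigma_2+9\sigma_3)u^2$. For \eqref{pair}, it corresponds to $z_1'=z_2'=u_1$, $y=-u_1$ and $\zeta=u_2-u_1$. The first error minus three times the second equals
\[
-q\big(u_1^2+(n_1+3n_2)\zeta^2\big).
\]
In both cases the size of the error is at least a positive multiple of $|u|^2$, a contradiction.

\medskip\noindent{\bf Step III: rescaling.} For small $\rho>0$, put
\[
\eta=(\rho^3\hat\eta_0,\rho^2\hat\eta_1,\rho\hat\eta_2),\qquad v=\beta^{-1}(\rho^3U_1,\rho^4U_2,\rho^5U_3),
\]
and use the time $\rho s$. Then \eqref{cm} becomes
\[
U_1'=U_2,\qquad U_2'=U_3,\qquad U_3'=-\hat\eta_0U_1-\hat\eta_1U_2-\hat\eta_2U_3+U_1^2,
\]
up to an error $O(\rho)$ in $C^1$ on compact sets. Hyperbolic periodic orbits and their transversal homoclinic orbits persist under $C^1$-small perturbations. Lemma \ref{lem_ode} completes the proof.
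\end{proof}

\begin{theorem}\label{thm_chaos}
Let $\G$ be strongly connected and not a directed cycle, and let $\delta>0$.
\begin{itemize}
\item[(i)] Suppose that $\G$ contains a directed cycle $\Gamma$ with
\begin{equation}\label{three}
\sum_{i\in\Gamma}(N_i-1)\ge3 .
\end{equation}
Then, for all natural frequencies and all $K>D(\Omega)$, there are delays for which \eqref{main} has a $\delta$-chaotic family.
\item[(ii)] Without \eqref{three}, for every $K>0$ there are natural frequencies and delays for which \eqref{main} has a $\delta$-chaotic family.
\end{itemize}
Both conclusions remain true for all nearby natural frequencies and delays.
\end{theorem}

\begin{proof}
By Lemmas \ref{lem_spec}, \ref{lem_triple}, \ref{lem_cm} and \ref{lem_transfer}, it suffices to realize one of the two systems of Lemma \ref{lem_triple} as a reduced system, with $c$ free. In (i) we must also have $\mu=0$.

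\medskip\noindent{\bf Proof of (i).} Choose $\bar\omega\ne0$ with $0<|\bar\omega-\Omega_i|<K$ for all $i$. By \eqref{three}, there are three arcs that do not belong to $\Gamma$ and enter vertices of $\Gamma$. These will be the critical arcs. At each vertex $i$, choose their angles $\pm\pi/2$ so that the sum $\varsigma_i$ of their sines is $0$ or $\operatorname{sgn}(\bar\omega-\Omega_i)$. Then
\[
\Big|\frac{\bar\omega-\Omega_i}K-\varsigma_i\Big|<1 .
\]
At least one other arc enters each vertex, so \eqref{balance} can be solved with all other arcs regular.

The arcs of $\Gamma$ are regular, and so are the arcs of a shortest path from $\Gamma$ to any other vertex. Hence there is one closed class, and it contains $\Gamma$. Assign the values $t=1,2,3$ to the critical arcs so that $|\sigma_3|$ is the largest of the $|\sigma_k|$. Then $|\sigma_1+4\sigma_2+9\sigma_3|\ge4|\sigma_3|>0$. Remark \ref{rem_scalar} gives \eqref{scalar} with $\mu=0$.

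\medskip\noindent{\bf Proof of (ii).} Choose a vertex $v$ with $N_v\ge2$, and a spanning tree directed away from $v$. Take distinct $j,k\in\mathcal N_v$, named so that $j$ is not a descendant of $k$. Let $l$ be the parent of $k$, and let $\mathcal D$ consist of $k$ and its descendants.

Give the angle $0$ to all tree arcs other than $(k,l)$. Give the angle $-\pi/2$ to the arcs entering $v$, and $\pi/2$ to all remaining arcs. Put $\bar\omega=1$ and define $\Omega$ by \eqref{balance}. The closed classes are $\{v\}$ and $\{k\}$. A vector of $\W$ has one value $z_2$ on $\mathcal D$ and one value $z_1$ elsewhere, in particular at $v$, $j$ and $l$.

Put $q=K/2$ and
\[
t_{vj}=1,\qquad b_{vj}=\frac{c_1}{K},\quad b_{vk}=\frac{c_2}{K},\quad b_{kl}=-\frac{c_3}{K},\qquad
\mu_v=-q(b_{vj}^2+b_{vk}^2),\quad \mu_k=qb_{kl}^2 .
\]
All other entries of $t$, $b$ and $\mu$ are zero. By \eqref{Pi}, the reduced system is $z_1'=G_v$, $z_2'=G_k$. This is \eqref{pair}, where $n_1\ge1$ counts the arcs entering $v$ from $\mathcal D$, and $n_2\ge1$ counts those entering $k$ from outside $\mathcal D$.
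\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
Part (i) is contained in Theorem \ref{thm_cycle}. Part (ii) follows from Theorem \ref{thm_osc} and Theorem \ref{thm_chaos}(ii). In the all-to-all connected case, a cycle through all vertices has $\sum(N_i-1)=N(N-2)\ge3$, so Theorem \ref{thm_chaos}(i) gives (iii).

By (i), statement (a) implies (b) and (c). It also implies that every orbit of the translation flow on an invariant family converges to a fixed point. All invariant probability measures are then carried by fixed points, and the variational principle gives (d). If (a) fails, the stable oscillation in (ii), with $\Omega=\one$, contradicts (b) and (c), and the chaotic family contradicts (d).
\end{proof}

\begin{corollary}\label{cor_small}
Let $\G$ be all-to-all connected with $N\ge3$, and let $\delta>0$. There are $C>0$ and a nonempty bounded open set $\mathcal T$ of delay matrices, depending only on $N$ and $\delta$, such that \eqref{main} has a $\delta$-chaotic family whenever
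\[
\kappa>C\max_i|\Omega_i|\qquad\text{and}\qquad(\kappa\tau_{ij})\in\mathcal T .
\]
If $N\ge4$, the same statement holds for stable $\delta$-oscillations, with other $C$ and $\mathcal T$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm_chaos}(i), or Theorem \ref{thm_osc}, with $\kappa=1$ and $\Omega=0$. The conclusion holds for $\max|\Omega_i|<1/C$ and for delays in an open set $\mathcal T$. In the time $\kappa t$, the system \eqref{main} has coupling strength $1$, frequencies $\Omega_i/\kappa$ and delays $\kappa\tau_{ij}$.
\end{proof}

\begin{remark}
Synchronization can thus fail with arbitrarily strong coupling, arbitrarily short delays, and an arbitrarily small phase diameter at all times. This is consistent with \cite{CCCP}, whose hypotheses require the product $\kappa\tau$ to be small. In Corollary \ref{cor_small} this product is bounded independently of $\kappa$, but it is not small.
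\end{remark}

\end{document}
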